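# Limit Laws of Langevin-RePaint for Discrete, Mixed and Zero-Inflated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin-RePaint turns one joint flow matching model into a sampler for any conditional distribution. It repeatedly denoises and re-noises, and halves the score near the end to avoid sampling the square of the target density. Its guarantee covers smooth data, whereas many tabular variables have point masses. We determine what the sampler returns on such data when the velocity field is exact and the number of steps grows. On a finite support of arbitrary geometry, the uncorrected sampler is already consistent, and halving the score from a fixed time raises the probabilities to the power $3/4$. When discrete and continuous columns are imputed together, Langevin-RePaint is inconsistent in general. We compute its bias for a binary label and give a consistent sampler of equal cost. On zero-inflated data, Langevin-RePaint loses the atom entirely, while the uncorrected sampler returns only the atom. The resulting conditional independence tests can have type-I error tending to one.

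## 1 Introduction

The conditional randomization test examines the hypothesis
$$H_0:\ X_i\perp\!\!\!\perp X_j\mid X_S$$
by comparing the data with copies in which $X_i$ is redrawn from $P_{X_i\mid X_S}$ [2]. Its validity depends on the accuracy of these draws [3]. Zhao, Yang, Li and Fukumizu [1] obtain the draws for all queries from one flow matching model. Their test, FMCIT, imputes $Y=X_{S^c}$ given $Z=X_S$ with a variant of RePaint [4] that predicts the clean sample and then adds entirely fresh noise. Below, "RePaint" refers to this variant.

A diffusion approximation in [1] indicates that RePaint samples the square of the conditional density. Langevin-RePaint corrects this by halving the score, and is proved consistent for smooth, strongly log-concave conditionals. However, a binary treatment has no density to square, and neither does a measurement that is often exactly zero. What do the two samplers return when the data have atoms?

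Existing results do not settle this question. The uncorrected update appears in PnP-Flow [5], and is used on discrete data as q-sampling [6] and Tweedie reprojection [7]. Shabalin et al. [6] show that one step has too little variance, so the update does not reproduce the reverse diffusion. Half-denoising is due to Hyvärinen [8]. The closest work is by Beyler and Bach [9], who prove that a single half step is better for regular densities and a single full step is better for singular laws. Their step starts from correctly noised data, so it does not show how iteration redistributes mass. Hurault [10] proves stationarity guarantees for annealed plug-and-play methods with a positive noise floor. To our knowledge, the limit laws below are new.

**Contributions.** *(1) Discrete data.* RePaint is consistent for every finitely supported law, and for its conditionals under a positivity condition. A score weight $\theta$ raises the probabilities to the power $\theta(2-\theta)$. *(2) Mixed data.* We give an explicit bias formula for Langevin-RePaint and a consistent sampler that chooses the score weight by column type. *(3) Zero-inflated data.* Every $\theta<1$ removes the atoms, and $\theta=1$ collapses onto them.

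| Conditional law | RePaint | Langevin-RePaint |
|---|---|---|
| Smooth density $\pi$ [1] | proportional to $\pi^2$ | consistent |
| Finite support | consistent | consistent |
| Binary label and continuous columns | biased label | biased label |
| Density with an atom at zero | only the atom | only the density |

Section 2 states the results, and Section 3 gives two examples. The Appendix contains the assumptions and proofs.

## 2 Methods

### 2.1 Conditional imputation with a score weight

Let $t_\ell=\ell/L$ and $\sigma_\ell=(1-t_\ell)/t_\ell$. Fix an observed value $z$. The set $S$ may be empty. With the exact velocity field and after division by $t_\ell$, the update of [1] starts from $A_0=\mathbb EY$ and reads
$$U_\ell=A_{\ell-1}+\sigma_\ell\xi_\ell,\qquad A_\ell=U_\ell+\theta_\ell(D_\ell-U_\ell),\qquad 1\le\ell\le L-1.\tag{1}$$
Here $D_\ell$ is the posterior mean of $Y$ given that $X+N(0,\sigma_\ell^2I)$ equals $(U_\ell,z+\sigma_\ell e_\ell)$. All $\xi_\ell,e_\ell$ are independent standard Gaussian vectors. The output is $A_{L-1}$.

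We take $\theta_\ell=1$ for $t_\ell<1-\delta_L$ and $\theta_\ell=\theta\in(0,1]$ afterwards, with $\delta_L\le1/2$. RePaint has $\theta=1$. Langevin-RePaint has $\theta=1/2$ and $\delta_L=L^{-1/4}$. Convergence of the output always means convergence in distribution as $L\to\infty$.

### 2.2 Discrete data

Suppose $Y$ takes the values $a_1,\dots,a_J\in\mathbb R^d$ with conditional probabilities $w_i(z)$. The points may be arranged arbitrarily.

**Theorem 1 (Finite support).** *Let Assumption 1 hold.*

*(i) If $\delta_L\sqrt{\log L}\to\infty$, the output converges to the law on $\{a_1,\dots,a_J\}$ with probabilities proportional to $w_i(z)^{\theta(2-\theta)}$.*

*(ii) If $\theta=1$ or $\delta_L\sqrt{\log L}\to0$, the output converges to $P_{Y\mid Z=z}$.*

The mechanism is as follows. Near an atom, (1) is an autoregression with variance $\sigma^2/\beta$, where $\beta=\theta(2-\theta)$. Unequal weights shift the posterior decision boundary by order $\sigma^2$. This multiplies the rate of the rare jumps from $a_i$ to $a_j$ by $(w_j/w_i)^{\beta/2}$. For $\theta=1$ these are the square-root locally balanced rates of Zanella [11], which preserve $w$.

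Jumps cease at noise of order $(\log L)^{-1/2}$, well before the correction of [1] begins. Langevin-RePaint therefore owes its consistency on discrete data to its uncorrected warm-up stage.

### 2.3 Mixed data

Now let $Y$ have a discrete block with values $a_i$ and a continuous block. Given $Z=z$, let its law at $(a_i,dy)$ be proportional to $f_i(y)\,dy$. In Langevin-RePaint, the label freezes while the continuous block still follows the squared density.

To avoid this, we define the **type-aware sampler**. It uses score weight $1$ on discrete columns throughout. On continuous columns it uses weight $1$ for $t_\ell<1/2$ and weight $1/2$ afterwards. It needs no additional velocity evaluations.

**Theorem 2 (Mixed columns).** *Let Assumption 2 hold.*

*(i) The output of the type-aware sampler converges to $P_{Y\mid Z=z}$.*

*(ii) If $J=2$, the output of Langevin-RePaint converges. Given the label, the continuous block has the correct limit. The odds of $a_2$ against $a_1$, whose true value is $\int f_2/\int f_1$, converge to*
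$$\frac{\int f_1^{3/2}f_2^{1/2}}{\int f_1^{1/2}f_2^{3/2}}\cdot\frac{\int f_2^2}{\int f_1^2}.\tag{2}$$
*RePaint has the same limiting odds.*

### 2.4 Zero-inflated data

We next add atoms to a strongly log-concave model:
$$P_X(dx)\propto e^{g(x)}\prod_{k=1}^p\big(dx_k+\omega_k\delta_0(dx_k)\big),\qquad\omega_k\ge0.\tag{3}$$
Coordinate $k$ is called *inflated* if $\omega_k>0$.

**Theorem 3 (Zero inflation).** *Let Assumption 3 hold, and fix any $S$ and $z$.*

*(i) If $\theta<1$ and $L\delta_L^3\to\infty$, the output converges to the law with Lebesgue density proportional to $e^{2\theta g(y,z)}$. In particular, Langevin-RePaint returns the conditional law of the model without atoms, however large the $\omega_k$ are.*

*(ii) If $\theta=1$, every inflated coordinate of the output tends to zero in probability.*

The atom dominates the posterior within a distance of about $\sigma\sqrt{2\log(1/\sigma)}$. For $\theta<1$, leftover noise makes escape from this region too frequent by a power of $\sigma$. For $\theta=1$, escape is too rare by a logarithmic factor.

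When interactions are bounded, recoding the data repairs the sampler. The recoding follows the pseudo-prior idea of Carlin and Chib [13].

**Corollary 1.** *Under Assumption 3, suppose $g(x)+|x|^2/2$ is bounded. Replace each inflated $X_k$ by the pair*
$$\big(\mathbf 1\{X_k\ne0\},\ X_k+\mathbf 1\{X_k=0\}\eta_k\big),$$
*with independent standard normal $\eta_k$. Run the type-aware sampler for the recoded law and multiply the entries of each pair. The result converges to $P_{Y\mid Z=z}$.*

*Proof.* For each indicator pattern, the log-density is a restriction of $g$ plus standard Gaussian terms. It differs from $-|x|^2/2$ by a bounded function, so Assumption 2 holds. The observed $\eta_k$ carry no information about $Y$. Apply Theorem 2(i). ∎

## 3 Examples

### 3.1 A fair coin

Take $S=\varnothing$, $f_1(y)\propto e^{-|y|^2/2}$ on $\mathbb R^n$, and $f_2\propto f_1\exp(\varepsilon\sum_k\cos y_k)$. Normalize the two labels to be equally likely. The integrals in (2) factorize, and the mean of the cosine under $N(0,s)$ is $e^{-s/2}$. The limiting log-odds of Langevin-RePaint are therefore
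$$n\big[\varepsilon(e^{-1/4}-e^{-1/2})+O(\varepsilon^2)\big].$$
For small fixed $\varepsilon>0$ and large $n$, the imputed coin is almost deterministic.

### 3.2 Null calibration of FMCIT

In (3), inflate only $X_1$, with $\omega_1=1$, and take
$$g(x_1,x_2,z)=-\tfrac12(x_1-z)^2-\tfrac12(x_2-z)^2-\frac{(z-2)^2}{2s^2}.$$
Then $X_1\perp\!\!\!\perp X_2\mid Z$, and $\mathbb E[X_1\mid Z=z]=z/(1+\phi(z))$, where $\phi$ is the standard normal density. The derivative of this function at $2$ is $(1+5\phi(2))/(1+\phi(2))^2>1$. For small $s$, it follows that $\operatorname{Cov}(X_1,X_2)>\operatorname{Var}Z$.

By Theorem 3, a limiting copy of $X_1$ has covariance $\operatorname{Var}Z$ with $X_2$ under Langevin-RePaint, and covariance $0$ under RePaint. Use the absolute sample covariance as the statistic, with $n$ observations and $B$ copies. The portmanteau theorem and the law of large numbers give, for both samplers,
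$$\lim_{n\to\infty}\liminf_{L\to\infty}\mathbb P\Big(p_{\rm FMCIT}=\frac1{B+1}\Big)=1.$$
Thus the test rejects a true null at every level $\alpha\ge1/(B+1)$, even with an exact model.

## 4 Conclusion

Isolated atoms require the full score, and densities require half of it. For an atom inside a density, no weight in $(0,1]$ works.

Our results assume the exact velocity field and give no rates. The logarithmic freezing level suggests that convergence on discrete data can be slow. Conditionals with structural zeros, unbounded log-odds in mixed data, and densities supported on one side of an atom remain open.

## Appendix A: Theoretical Results

### A.1 Notation

We write $\phi_\sigma$ for the $N(0,\sigma^2I)$ density and $\bar\Phi$ for the standard normal tail. The noises up to step $\ell$ generate $\mathcal F_\ell$. Positive constants $c,C$ do not depend on $L$ or $\ell$, and $\sigma$ abbreviates $\sigma_\ell$. A $C^2$ function $g$ is *regular* if $mI\preceq-\nabla^2g\preceq KI$ for some $0<m\le K$.

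**Windows.** A *window* consists of the steps with $1/M\le\sigma_\ell\sqrt{\log L}\le M$, for a fixed $M>1$. On a window, $e^{-c/\sigma^2}$ is polynomially small in $L$, and $\sigma_{\ell+1}^{-2}-\sigma_\ell^{-2}=L^{-1+o(1)}$. Since $M$ is arbitrary, estimates on a window also apply to the $O(\log L)$ preceding steps.

**Runs.** A *run of length $T$* is a stretch of consecutive steps with $\sum\sigma_\ell^2\to T$ and $\max\sigma_\ell\to0$. It is *terminal* if it ends at $L-1$. On a terminal run,
$$1/L\le\sigma_\ell\le C_TL^{-1/3},\qquad \sigma_\ell-\sigma_{\ell+1}\le2/L,\qquad\sigma_\ell/\sigma_{\ell+1}\le3.$$

### A.2 Assumptions

**Assumption 1 (Finite support).** $Y$ takes $J\ge2$ distinct values. The functions $w_i(z')=\mathbb P(Y=a_i\mid Z=z')$ are bounded below by a positive constant. They are continuous at $z$, which lies in the support of $Z$.

For $S=\varnothing$, this covers every finitely supported law with at least two atoms.

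**Assumption 2 (Mixed columns).** The discrete columns $X^{\rm d}=(Y^{\rm d},Z^{\rm d})$ range over a finite product set $\{a_1,\dots,a_J\}\times\mathcal Z$. On each event $\{X^{\rm d}=x\}$, the continuous columns have sub-probability density $e^{g_x}$, with $g_x$ regular. All differences $g_x-g_{x'}$ are bounded. We set $f_i(y)=\exp g_{(a_i,z^{\rm d})}(y,z^{\rm c})$.

**Assumption 3 (Zero inflation).** The law of $X$ is (3), with $g$ regular.

### A.3 Analysis of the discrete block

Let Assumption 1 or 2 hold, with $J\ge2$. In this subsection, $U_\ell$ is the discrete block and $\theta$ is its score weight on windows. In all our cases this weight is constant for large $L$, and earlier weights are at least $\theta$. Put $\rho=1-\theta$ and $\beta=1-\rho^2$. All estimates are uniform on a window.

By Bayes' rule,
$$D_\ell=\sum_i\lambda_{\ell,i}a_i,\qquad\lambda_{\ell,i}\propto W_{\ell,i}\,\phi_{\sigma_\ell}(U_\ell-a_i).$$
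Here $W_{\ell,i}\in[c,1]$ is the posterior probability of $a_i$ given the noisy coordinates outside the block. The block's noise $\xi_{\ell+1}$ is independent of $(\mathcal F_\ell,W_{\ell+1})$. Define the label $I_\ell=\arg\max_i\lambda_{\ell,i}$ and its law $\mu_i(\ell)=\mathbb P(I_\ell=i)$. Set
$$V(u)=\min_i|u-a_i|^2,\qquad Q_\ell(u)=\sum_i\lambda_{\ell,i}|u-a_i|^2=|u-D_\ell|^2+v_\ell,$$
where $v_\ell$ is the total posterior variance. Since $se^{-s/2\sigma^2}\le\sigma^2$,
$$V\le Q_\ell,\qquad Q_\ell(U_\ell)\le V(U_\ell)+C\sigma^2.\tag{4}$$
Expanding squares about $D_\ell$ gives the identity
$$\mathcal E_\ell(u):=|u-A_\ell|^2+\beta Q_\ell(U_\ell)=\beta Q_\ell(u)+|U_\ell-\theta D_\ell-\rho u|^2.\tag{5}$$
In particular, $\mathcal E_\ell\ge\beta V$.

**Lemma 1 (Exponential bounds).** *Uniformly in $u$ and in bounded $h\ge0$, both*
$$\mathbb P(\mathcal E_\ell(U_{\ell+1})\ge h)\quad\text{and}\quad\mathbb E\big[\mathbf 1\{\mathcal E_\ell(u)\ge h\}\,\phi_{\sigma_{\ell+1}}(u-A_\ell)\big]$$
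*are at most $L^{o(1)}e^{-h/2\sigma^2}$.*

*Proof.* Fix $0<b<\beta$ and $\chi\in(\rho^2/(1-b),1)$. Put
$$F_\ell=\exp\frac{bV(U_\ell)}{2\sigma_\ell^2},\qquad G_\ell=\exp\frac{b(v_\ell+\chi|U_\ell-D_\ell|^2)}{2\sigma_\ell^2}.$$
We have $V(U_{\ell+1})\le v_\ell+|\rho(U_\ell-D_\ell)+\sigma_{\ell+1}\xi_{\ell+1}|^2$. A Gaussian integral therefore gives $\mathbb E[F_{\ell+1}\mid\mathcal F_\ell]\le CG_\ell$.

Let $\mathcal B_\ell$ be the event that $U_\ell$ lies within $\sigma_\ell^{3/2}$ of the bisector of some pair of atoms. The tilted Gaussian in that integral has variance at least $\sigma_{\ell+1}^2$, so
$$\mathbb E[F_{\ell+1}\mathbf 1_{\mathcal B_{\ell+1}}\mid\mathcal F_\ell]\le C\sqrt\sigma\,G_\ell.$$
Outside $\mathcal B_\ell$, all but one of the $\lambda_{\ell,i}$ are $O(e^{-c/\sqrt\sigma})$, so $v_\ell\le\sigma^2$. By (4), $G_\ell\le C(F_\ell\mathbf 1_{\mathcal B_\ell}+F_\ell^\chi)$. Hence
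$$\mathbb EG_{\ell+1}\le C\sqrt\sigma\,\mathbb EG_\ell+C(\mathbb EG_\ell)^\chi\le\tfrac12\mathbb EG_\ell+C.$$

Unrolling (1) writes $U_\ell$ as a bounded vector plus a Gaussian of variance at most $(1+o(1))\sigma^2/\beta$. Thus $\mathbb EG_\ell\le L^{C}$. Iterating the last display for $O(\log L)$ steps gives $\mathbb EF_\ell\le C$.

By (4) and the first form of (5),
$$\mathbb E\exp\frac{b\,\mathcal E_\ell(U_{\ell+1})}{2\beta\sigma^2}\le C,\qquad\phi_{\sigma_{\ell+1}}(u-A_\ell)\le C\sigma^{-d}F_\ell\exp\Big(-\frac{b\,\mathcal E_\ell(u)}{2\beta\sigma^2}\Big).$$
Both claims follow because $b<\beta$ is arbitrary. ∎

**Lemma 2 (Local density).** *Let $\mathcal K$ be a compact convex subset of the open Voronoi cell of $a_i$, with $a_i$ in its interior. Uniformly on $\mathcal K$, the density of $U_\ell$ is $(\mu_i(\ell)+o(1))\gamma$, where $\gamma$ is the $N(a_i,\sigma^2I/\beta)$ density.*

*Proof.* Consider the preceding $n=\lceil\log L\rceil$ steps, keeping $\sigma=\sigma_\ell$ fixed. The kernel $k(x,u)=\phi_\sigma(u-\theta a_i-\rho x)$ is reversible for $\gamma$. On $\mathcal K\times\mathcal K$, the true transition density is $(1+O(L^{-c}))k$, because the denoiser is $a_i+O(L^{-c})$ there. Let $\zeta_s$ be the density of $U_s$ divided by $\gamma$. Lemma 1 gives $\zeta_s\le L^{o(1)}$ on $\mathcal K$.

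For $u\in\mathcal K$, the point $\theta a_i+\rho u$ has distance at least $c$ from the complement of $\mathcal K$. So if $U_s\notin\mathcal K$, then (5) gives
$$\mathcal E_s(u)-\beta|u-a_i|^2\ge c(1-\lambda_{s,i})+|U_s-\theta D_s-\rho u|^2\ge c'.$$
Lemma 1 and reversibility now yield
$$\zeta_{s+1}(u)=\int_{\mathcal K}k(u,x)\zeta_s(x)\,dx+O(L^{-c}),\qquad u\in\mathcal K.$$

Started in $\mathcal K$, the chain $k$ leaves it within $n$ steps with probability $O(L^{-c})$. After $n$ steps its law is within $O(L^{-c})$ of $\gamma$ in total variation. Iterating the display shows that $\zeta_\ell$ is constant on $\mathcal K$ up to $o(1)$. Integrating against $\gamma$ identifies the constant as $\mathbb P(U_\ell\in\mathcal K)+o(1)$, which is $\mu_i(\ell)+o(1)$ by Lemma 1. ∎

Fix $\Delta>0$. Join two atoms when their distance is less than $\Delta$, and call the components *$\Delta$-clusters*. A *bridge* is a pair of atoms in different clusters at distance exactly $\Delta$. The only atoms nearest to the midpoint of a bridge are its endpoints. Indeed, a third atom within $\Delta/2$ of the midpoint would be closer than $\Delta$ to both. Define
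$$q_\ell=\bar\Phi\Big(\frac{\sqrt\beta\,\Delta}{2\sigma_\ell}\Big),\qquad\mathcal R_{ij}(\ell)=\mathbb E\Big[\mathbf 1\{I_\ell=i\}\Big(\frac{W_{\ell+1,j}}{W_{\ell+1,i}}\Big)^{\beta/2}\Big].$$

**Lemma 3 (Flux between clusters).** *Suppose $\theta=1$, or $W_{\ell+1}$ is independent of $\mathcal F_\ell$. For $i,j$ in different $\Delta$-clusters,*
$$\mathbb P(I_\ell=i,\ I_{\ell+1}=j)=q_\ell\big(\mathbf 1\{\{i,j\}\text{ is a bridge}\}\,\mathcal R_{ij}(\ell)+o(1)\big).$$

*Proof.* For such a pair, let $E^{ij}$ be the event that $I_\ell=i$ and $\lambda_{\ell+1,j}\ge e^{-1}\max_k\lambda_{\ell+1,k}$.

*Step 1: localization.* Fix a small $\varepsilon>0$. We claim that for some $c>0$ and all large $L$, on $E^{ij}$ either $\mathcal E_\ell(U_{\ell+1})\ge\beta\Delta^2/4+c$ or one of the following holds:

- (a) $U_\ell$ is within $\varepsilon$ of the midpoint of some bridge.
- (b) $\{i,j\}$ is a bridge with midpoint $\bar a$, and both $|U_{\ell+1}-\bar a|$ and $|U_\ell-\theta a_i-\rho\bar a|$ are less than $\varepsilon$.

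If the claim fails, take a sequence of counterexamples with $L\to\infty$ and $\limsup\mathcal E_\ell(U_{\ell+1})\le\beta\Delta^2/4$. Along a subsequence, $(U_\ell,U_{\ell+1},\lambda_\ell)\to(x,u,\lambda)$. Then $\lambda$ is supported on atoms nearest to $x$, $\lambda_i>0$, and $a_j$ is nearest to $u$. The first form of (5) gives $V(x)\le\Delta^2/4$.

If $\lambda$ charges two clusters, $x$ is therefore a bridge midpoint, which gives (a). Otherwise every $k$ charged by $\lambda$ satisfies
$$2|u-a_k|\ge|u-a_k|+|u-a_j|\ge\Delta.$$
The second form of (5) forces equality, so $u=(a_k+a_j)/2$ for each such $k$. Hence $\lambda_i=1$ and $x=\theta a_i+\rho u$, which gives (b). This proves the claim. By Lemma 1, the part of $E^{ij}$ outside (a) and (b) has probability $o(q_\ell)$.

*Step 2: case (b).* For a bridge $\{i,j\}$, write
$$\Lambda_\ell=\log\frac{\lambda_{\ell,j}}{\lambda_{\ell,i}}=\log\frac{W_{\ell,j}}{W_{\ell,i}}+\frac{\langle U_\ell-\bar a,\,a_j-a_i\rangle}{\sigma_\ell^2}.$$
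Fix $W_{\ell+1}$ and $|h|\le1$. If $(U_\ell,U_{\ell+1})$ had the density $\gamma(x)k(x,u)$ from Lemma 2, the Gaussian tail asymptotic would give
$$\mathbb P(\Lambda_{\ell+1}\ge-h)=(1+o(1))\,q_\ell\,(e^hW_{\ell+1,j}/W_{\ell+1,i})^{\beta/2}.$$
Conditionally on that event, the pair would tend to $(\theta a_i+\rho\bar a,\bar a)$, by reversibility.

When $W_{\ell+1}$ is independent of $\mathcal F_\ell$, Lemma 2 transfers this computation to the true chain. When $\theta=1$, we condition instead on $(\mathcal F_\ell,W_{\ell+1})$ and use $A_\ell=a_i+O(L^{-c})$ on $\{|U_\ell-a_i|<\varepsilon\}$. In both cases,
$$\mathbb P\big(\text{(b)},\ \Lambda_{\ell+1}\ge-h\big)=q_\ell\big(e^{\beta h/2}\mathcal R_{ij}(\ell)+o(1)\big).\tag{6}$$

*Step 3: case (a), away from ties.* Let $U_\ell$ be within $\varepsilon$ of the midpoint of a bridge $\{i,j\}$, with $\Lambda_\ell\le-h<0$. Then
$$\langle U_\ell-\bar a,a_j-a_i\rangle\le C\sigma^2,\qquad D_\ell=\bar a+\tfrac12\tanh(\Lambda_\ell/2)(a_j-a_i)+o(1).$$
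The segment $[a_i,a_j]$ has positive distance from all other Voronoi cells. So $A_\ell$ lies inside the cell of $a_i$, at a distance from its boundary that is bounded below independently of small $\varepsilon$. The case $\Lambda_\ell\ge h$ is symmetric. Thus, when $|\Lambda_\ell|\ge h$, every event $E^{i'j'}$ has conditional probability at most $e^{-c_h/\sigma^2}$.

Lemma 1 gives $\mathbb P(\text{(a)})\le L^{o(1)}e^{C\varepsilon/\sigma^2}q_\ell$. Fix $\varepsilon$ with $C\varepsilon<c_1$. Then case (a) with $|\Lambda_\ell|\ge1$ contributes $o(q_\ell)$.

*Step 4: ties.* For $0<h\le1$, let $x_\ell(h)$ be the probability that (a) holds with $|\Lambda_\ell|\le h$. Such a tie at step $\ell+1$ implies some $E^{i'j'}$, since one of the two tied atoms lies outside the cluster of $I_\ell$. Its conditional probability given $\mathcal F_\ell$ is always $O(\sigma)$, because it confines $U_{\ell+1}$ to slabs of width $O(\sigma^2)$. Steps 1–3 give
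$$x_{\ell+1}(h)\le(Ch+o(1))q_\ell+C\sigma x_\ell(1).$$
Iterating with $h=1$ over $\lceil\log L\rceil$ steps shows that $x_\ell(1)=O(q_\ell)$. Hence $x_\ell(h)\le(Ch+o(1))q_\ell$.

The total contribution of (a) is at most $x_\ell(h)+e^{-c_h/\sigma^2}x_\ell(1)+o(q_\ell)$. This is $o(q_\ell)$, since $h$ is arbitrary. Now use (6) with $h=0$. ∎

The next argument treats one distance scale at a time, as in the theory of simulated annealing [12].

**Lemma 4 (Annealing).** *In the setting of Lemma 3, suppose $\mathcal R_{ij}(\ell)=\mu_i(\ell)\kappa_{ij}+o(1)$. Suppose also that $\kappa_{ij}>0$ and $\nu_i\kappa_{ij}=\nu_j\kappa_{ji}$ for a probability vector $\nu$. For large $M$, with probability tending to one, the label keeps a single value $I$ after the window. Moreover, $\mathbb P(I=i)\to\nu_i$ and $A_{L-1}-a_I\to0$ in probability.*

*Proof.* Let $\Delta_1<\dots<\Delta_n$ be the distances between atoms. Let $\mathcal P_k$ be the partition into $\Delta_k$-clusters, and let $\mathcal P_{n+1}$ be the trivial partition. Choose $M$ so that $q_\ell\ge L^{-1/2}$ at every scale whenever $\sigma_\ell\sqrt{\log L}\ge M/2$. This first part of the window has order $L/\sqrt{\log L}$ steps.

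For a set $\mathsf C$ of atoms, put $y_{\mathsf C}=\mu(\mathsf C)/\nu(\mathsf C)$. We show by induction that $y_{\{i\}}-y_{\mathsf C}\to0$ for $i\in\mathsf C\in\mathcal P_k$, uniformly after the first $kL^{2/3}$ steps of the window. For $k=1$ the clusters are singletons.

Given the claim for $k$, Lemma 3 at scale $\Delta_k$ yields
$$\nu(\mathsf C)\big(y_{\mathsf C}(\ell+1)-y_{\mathsf C}(\ell)\big)=q_\ell\Big[\sum_{\mathsf C'\in\mathcal P_k}c_{\mathsf C\mathsf C'}\big(y_{\mathsf C'}(\ell)-y_{\mathsf C}(\ell)\big)+o(1)\Big].$$
Here $c_{\mathsf C\mathsf C'}$ is the sum of $\nu_i\kappa_{ij}$ over the bridges between $\mathsf C$ and $\mathsf C'$. These conductances are symmetric, and their connected components are the members of $\mathcal P_{k+1}$.

Let $x$ be the vector with entries $y_{\mathsf C}-y_{\mathsf C^+}$, where $\mathsf C\subset\mathsf C^+\in\mathcal P_{k+1}$. The spectral gap of this fixed weighted graph gives, in $L^2(\nu)$,
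$$\|x(\ell+1)\|\le(1-cq_\ell)\|x(\ell)\|+o(q_\ell).$$
Over the next $L^{2/3}$ steps, $\sum q_\ell\to\infty$. So $x$ becomes $o(1)$ and stays so, which completes the induction. At the end of the window, $\mu\to\nu$, and $V(U_\ell)\to0$ in probability.

With probability tending to one, $\max_\ell|\xi_\ell|\le2\sqrt{\log L}$. Let $\theta_*$ be the smallest score weight used. After the window, on this event, $|U_\ell-a_I|\le\Delta_1/4$ implies
$$|U_{\ell+1}-a_I|\le(1-\theta_*)|U_\ell-a_I|+2\sigma_{\ell+1}\sqrt{\log L}+o(1).$$
For $M>16/(\theta_*\Delta_1)$, this ball is never left. Iterating over the last $\lceil\sqrt L\rceil$ steps gives $A_{L-1}-a_I\to0$. ∎

### A.4 Proof of Theorem 1

Here $W_\ell$ depends only on $e_\ell$. If $\sigma|e_\ell|\le\varepsilon$, the posterior probability of $|Z-z|>4\varepsilon$ given the noisy observed block is at most
$$e^{-5\varepsilon^2/2\sigma^2}\big/\,\mathbb P(|Z-z|\le\varepsilon),$$
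which tends to zero. By continuity, $W_{\ell,i}\to w_i(z)$ in probability.

Lemma 4 therefore applies with $\kappa_{ij}=(w_j/w_i)^{\beta/2}$ and $\nu_i\propto w_i^\beta$. The score weight on windows is $\theta$ in case (i) and $1$ in case (ii). ∎

### A.5 Analysis of the continuous block

**Lemma 5 (Denoiser expansion).** *Under Assumption 3, define*
$$\lambda_k=\frac{\omega_k\phi_\sigma(u_k)}{1+\omega_k\phi_\sigma(u_k)},\qquad v_k=(1-\lambda_k)(\sigma^2+\lambda_ku_k^2).$$
*As $\sigma\to0$, uniformly for bounded $u$,*
$$\mathbb E[X_k\mid X+\sigma\xi=u]=(1-\lambda_k)u_k+v_k\big(\partial_kg(u)+o(1)\big).$$

*Proof.* Let $\Pi$ be the product of the laws $\lambda_k\delta_0+(1-\lambda_k)N(u_k,\sigma^2)$, whose variances are $v_k$. The posterior is $\Pi$ tilted by $G=e^g$. Both $G$ and $\nabla G$ are bounded and uniformly continuous. The tilt changes the mean of $X_k$ by $\operatorname{Cov}_\Pi(X_k,G)/\mathbb E_\Pi G$.

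Draw $X\sim\Pi$, and obtain $X'$ by resampling coordinate $k$. By the mean value theorem,
$$\operatorname{Cov}_\Pi(X_k,G)=\tfrac12\mathbb E\big[(X_k-X_k')^2\,\partial_kG(\bar X)\big],\qquad\bar X\in[X,X'].$$
Both $X$ and $X'$ concentrate at $u$, also after reweighting by $(X_k-X_k')^2/2v_k$. Indeed, the atom in coordinate $j$ is close to $u_j$ if $|u_j|\le\sqrt\sigma$. Otherwise its weight, with or without reweighting, is at most $\lambda_j(1+u_j^2/\sigma^2)\to0$. The covariance is therefore $v_k(\partial_kG(u)+o(1))$, and $\mathbb E_\Pi G=G(u)+o(1)$. ∎

**Lemma 6 (Moments).** *Let $U_\ell$ be the whole state under Assumption 3, or its continuous block under Assumption 2. Then $\mathbb E|U_\ell|^2\le C$ whenever $\sigma_\ell\le1$. On every run, $\max|U_\ell|$ is bounded in probability.*

*Proof.* In this proof, $X=(Y,Z)$ denotes the non-discrete columns. The posterior is a mixture of laws proportional to $e^{g(x)}\phi_\sigma(x-u)$ on coordinate subspaces, with $g$ regular. For each component and each block $b$ of coordinates, integration by parts gives
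$$\mathbb E|X_b|^2\le|u_b|^2+2\sigma^2\big(p+\mathbb E\langle X_b,\nabla_bg(X)\rangle\big).$$
Taking the blocks $X$, $Y$ and $Z$ in turn,
$$\begin{aligned}(1+m\sigma^2)\,\mathbb E|X|^2&\le|u|^2+C\sigma^2,\\(1+m\sigma^2)\,\mathbb E|Y|^2&\le|u_Y|^2+C\sigma^2(1+\mathbb E|Z|^2),\\\mathbb E|Z|^2&\le|u_Z|^2+C\sigma^2(1+\mathbb E|X|^2).\end{aligned}$$
Use the last two bounds for $\sigma$ below a small constant, and the first otherwise. Averaging over $e_\ell$ yields
$$\mathbb E_{e_\ell}|D_\ell|^2\le\frac{|U_\ell|^2+C\sigma^2}{1+m\sigma^2/2}.$$

For $\sigma>1$ we have $\theta_\ell=1$, so $\mathbb E|A_\ell|^2\le\mathbb E|A_{\ell-1}|^2/(1+m/2)+C$. For $\sigma\le1$, convexity bounds the conditional mean of $|U_{\ell+1}|^2$ by $(1-c\sigma^2)|U_\ell|^2+C\sigma^2$. These recursions give the moment bound. The maximal inequality for nonnegative supermartingales gives the last claim. ∎

**Lemma 7 (Diffusion limit).** *Let $g$ be regular and $\pi\propto e^{2\theta g}$. Consider a run of length $T$ whose initial second moment is bounded independently of $T$. On an event $E$ determined at its start, suppose*
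$$U_{\ell+1}=U_\ell+\theta\sigma_\ell^2\nabla g(U_\ell)+\sigma_{\ell+1}\xi_{\ell+1}+\epsilon_\ell,$$
*where the partial sums of the $\epsilon_\ell$ tend to zero uniformly in probability. For bounded Lipschitz $\psi$, the final state $U$ satisfies*
$$\limsup_L\Big|\mathbb E[\mathbf 1_E\psi(U)]-\mathbb P(E)\int\psi\,d\pi\Big|\le Ce^{-\theta mT},$$
*with $C$ independent of $T$.*

*Proof.* Realize the noises as increments of a Brownian motion $\mathsf B$. We have $\sum|\sigma_\ell^2-\sigma_{\ell+1}^2|\to0$. By Gronwall's inequality, on $E$ the chain is uniformly close in probability to the solution of $dU=\theta\nabla g(U)\,dt+d\mathsf B$ with the same starting point. This diffusion preserves $\pi$, and synchronous coupling contracts it at rate $\theta m$. ∎

### A.6 Proof of Theorem 2

The discrete block has score weight $1$ on windows. Let $\theta_{\rm c}$ be the weight of the continuous block there. It equals $1/2$ for the type-aware sampler and $1$ for the other two.

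Fix $\ell$ in a window, and consider the run of length $T$ that ends at $\ell+1$. It has $O(\log L)$ steps. By Lemmas 1 and 3, with probability tending to one, the discrete block stays near a single atom $a_i$ throughout this run. Also $\max\sigma|e|\to0$ on the run. The posterior weight of $(a_i,z^{\rm d})$ is then $1-O(L^{-c})$.

By Lemma 6 and Lemma 5 with all $\omega_k=0$, Lemma 7 applies with $g=\log f_i$ on the event that the initial label is $i$. Moreover, $W_{\ell+1,j}/W_{\ell+1,i}$ equals $f_j/f_i$ at the current continuous state, up to $o(1)$ in probability. This ratio is bounded and continuous. Letting $T\to\infty$ and using tightness gives
$$\mathcal R_{ij}(\ell)=\mu_i(\ell)\kappa_{ij}+o(1),\qquad\kappa_{ij}=\frac{\int f_i^{2\theta_{\rm c}-1/2}f_j^{1/2}}{\int f_i^{2\theta_{\rm c}}}.$$

For $\theta_{\rm c}=1/2$, these rates are reversible for $\nu_i\propto\int f_i$. For $\theta_{\rm c}=1$ and $J=2$, they are reversible with $\nu_2/\nu_1=\kappa_{12}/\kappa_{21}$, which is (2). Lemma 4 gives the limiting label law.

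After the window, the discrete block stays near its frozen label. For the type-aware sampler and Langevin-RePaint, apply Lemma 7 on terminal runs with $\theta=1/2$. Given label $i$, the continuous block converges to the density proportional to $f_i$. If $J=1$, only this last step is needed. ∎

### A.7 Analysis of an atom inside a density

Fix a terminal run of length $T$. Let $\mathbb P^0$ be the law of the reference chain whose coordinates follow
$$U_{\ell+1}=\big(1-\theta\lambda_\ell(U_\ell)\big)U_\ell+\sigma_{\ell+1}\xi_{\ell+1}.\tag{7}$$
Here $\lambda_\ell$ and $v_\ell$ are as in Lemma 5, at noise $\sigma_\ell$. We study one inflated coordinate, with bounded initial second moment. Its conditional second moment grows by at most $\sigma_{\ell+1}^2$ per step.

Put $r_\ell=4\sigma_\ell\sqrt{\log L}$, and call $[-r_\ell,r_\ell]$ the *trap*. Outside it, $\lambda_\ell(u)|u|\le L^{-7}$ and $v_\ell=(1+o(1))\sigma_\ell^2$. Inside it, $v_\ell\le C\sigma_\ell^2\log L$.

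Call a step *late* if $\sigma_\ell<L^{-1/3}/\log L$. The late steps have $\sum\sigma_\ell^2\le\log^{-3}L$. On the other steps, $\sigma_\ell=L^{-1/3+o(1)}$.

**Lemma 8 (Partial denoising ignores the atom).** *Let $\theta<1$ and $N_\ell=\theta\sum_{j<\ell}\lambda_j(U_j)U_j$, summed over the run. Then*
$$\sum_\ell\sigma_\ell^2\,\mathbb P^0(|U_\ell|\le r_\ell)=O(\log^{-3}L),\tag{8}$$
*and $\max_\ell|N_\ell|\to0$ in $\mathbb P^0$-probability.*

*Proof.* For (8), it suffices to treat the steps that are not late. Put $\rho=1-\theta$ and $R^2=\frac23(1+\rho^2/2)\log L$.

The mean in (7) has absolute value at least $\rho|U_\ell|$, and $|a+\sigma\xi|$ is stochastically increasing in $|a|$. From any state, $|U_{\ell+2}|$ therefore dominates the absolute value of a centered Gaussian with variance $(1+\rho^2+o(1))\sigma_\ell^2$. It exceeds $R\sigma_\ell$ with probability at least $L^{2c}\sigma_\ell$, for some $c>0$.

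Beyond this level, the drift is at most $\omega R\phi(R)=o(\sigma_\ell)$. Each further step then moves outward by at least $\sigma_\ell/2$ with probability at least $\bar\Phi(1)$. With $n=\lceil20\sqrt{\log L}\rceil$, we obtain
$$\mathbb P^0(|U_{\ell+n}|\ge2r_\ell\mid\mathcal F_\ell)\ge L^c\sigma_\ell.$$

Let $\Psi_\ell=(|U_\ell|-r_\ell)_+$. It vanishes in the trap, so Jensen's inequality gives $\mathbb E^0[\Psi_{\ell+1}\mid\mathcal F_\ell]\ge\Psi_\ell-L^{-7}$. Consequently,
$$\mathbb E^0\Psi_{\ell+n}-\mathbb E^0\Psi_\ell\ge L^c\sigma_\ell^2\,\mathbb P^0(|U_\ell|\le r_\ell)-nL^{-7}.$$
The left side sums to $O(n)$, which proves (8).

Next let $H_\ell(u)=\mathbb E^0[U_{L-1}\mid U_\ell=u]$, an odd function. For $u\ge0$ and $a=(1-\theta\lambda_\ell(u))u$,
$$H_\ell(u)=\int_0^\infty H_{\ell+1}(y)\big[\phi_{\sigma_{\ell+1}}(y-a)-\phi_{\sigma_{\ell+1}}(y+a)\big]\,dy.$$
The bracket is nonnegative, so backward induction gives $0\le H_\ell(u)\le u$. Thus
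$$\mathbb E^0[N_{L-1}-N_\ell\mid\mathcal F_\ell]=U_\ell-H_\ell(U_\ell)$$
has absolute value at most $r_\ell$ in the trap. Stopping at the next visit to the trap bounds it by $r_\ell+L^{-6}\le2r_\ell$ everywhere.

The increment $N_{\ell+1}-N_\ell$ is $\mathcal F_\ell$-measurable, and
$$N_{L-1}^2\le2\sum_\ell(N_{\ell+1}-N_\ell)(N_{L-1}-N_\ell).$$
By (8),
$$\mathbb E^0N_{L-1}^2\le4\sum_\ell r_\ell^2\,\mathbb P^0(|U_\ell|\le r_\ell)+o(1)\to0.$$
Finally, apply Doob's inequality to $\mathbb E^0[N_{L-1}\mid\mathcal F_\ell]$, which is within $2r_\ell$ of $N_\ell$. ∎

**Lemma 9 (Full denoising is absorbed).** *Let $\theta=1$ and $\varepsilon>0$. The $\mathbb P^0$-probability of visiting the trap and ending with $|U_{L-1}|>\varepsilon$ tends to zero. Moreover,*
$$\mathbb E^0\sum_\ell\frac{v_\ell^2}{\sigma_\ell^2}\,\mathbf 1\{v_\ell>2\sigma_\ell^2\}\to0.\tag{9}$$

*Proof.* At a step that is not late, define $R$ by $\omega\phi(R)=\sigma$, and put $R'=(R^2-4\log R)^{1/2}$. With $x=|u|/\sigma$, we have $1-\lambda=(1+e^{(R^2-x^2)/2})^{-1}$. Set
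$$H(x)=\begin{cases}0,&x\le R',\\R^{-2},&R'<x\le R,\\x-R+2,&x>R.\end{cases}$$
We bound $\mathcal D=\mathbb EH(|b+\xi|)-H(x)$, where $b=(1-\lambda)x$.

- If $x\le R'$, then $b\le1/R$. Gaussian tail bounds give $\mathcal D\le C(R^{-2}\phi(R')+\phi(R))/R\le C\sigma/R$.
- If $R'<x\le R$, then $b\le R/2$, so $\mathcal D\le-R^{-2}/2$.
- If $x=R+y$ with $y>0$, we may replace $b$ by $x$, by monotonicity. This gives $\mathcal D\le\phi(y)-(y+2-o(1))\bar\Phi(y)$. Since $\phi(y)\le(y+1)\bar\Phi(y)$, we get $\mathcal D\le-\bar\Phi(y)/2$.

Let $h_\ell(u)=\sigma_\ell H(|u|/\sigma_\ell)$. It is the sum of a Lipschitz function and two jumps of size $O(\sigma)$. The noise level, thresholds and jump sizes change by $O(R/L)$ per step. Its Gaussian expectations therefore change by $O(R/L)=o(\sigma^2/R)$. Hence
$$\mathbb E^0[h_{\ell+1}(U_{\ell+1})\mid\mathcal F_\ell]\le h_\ell(U_\ell)+\frac{C\sigma^2}R-\frac{c\sigma}{R^2}\,\mathbf 1\{R'<|U_\ell|/\sigma\le R+1\}.\tag{10}$$

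We have $\sum\sigma^2/R\to0$, and $h_\ell=o(1)$ in the trap. Also $|u|\le h_\ell(u)+\sigma R$. By optional stopping, a chain that has visited the trap is $o(1)$ in probability at the first late step. The late steps add only $o(1)$ to the conditional second moment, which also covers a first visit at a late step. This proves the first claim.

Outside the layer $R'<x\le R+1$, we have $\lambda(1-\lambda)x^2\le1$, so $v\le2\sigma^2$. Summing (10) gives $\sum\sigma R^{-2}\,\mathbb P^0(\text{layer})\le C$. Since always $v\le C\sigma^2\log L$, the layer contributes $O(L^{-1/3}\log^3L)$ to (9). The late steps contribute $O(1/\log L)$. ∎

### A.8 Proof of Theorem 3

**Change of measure.** Start the true chain and the reference chain from the same state, on a terminal run of length $T$. By Lemma 5, their drifts in coordinate $k$ differ by
$$\theta v_{\ell,k}\big(\partial_kg(U_\ell,z+\sigma_\ell e_\ell)+o(1)\big)$$
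on bounded sets. Let $\Xi=\sum_{\ell,k}v_{\ell,k}^2/\sigma_\ell^2$. By (8) or (9), $\mathbb P^0(\Xi\le5dT)\to1$, where $d=\dim Y$.

Stop when $|U_\ell|>\Gamma$, when $\sigma_\ell|e_\ell|>1$, or when the partial sum of $\Xi$ exceeds $5dT$. Up to this time, the Gaussian likelihood ratios between the two chains have bounded second moments. For events $E$ determined by then, Cauchy–Schwarz gives
$$\mathbb P(E)^2\le C_{\Gamma,T}\,\mathbb P^0(E),\qquad\mathbb P^0(E)^2\le C_{\Gamma,T}\,\mathbb P(E).\tag{11}$$
In particular, stopping because of $\Xi$ has vanishing probability under $\mathbb P$. Letting $\Gamma\to\infty$ and using Lemma 6 shows that $\mathbb P^0(E_L)\to0$ implies $\mathbb P(E_L)\to0$.

**Part (i).** Since $L\delta_L^3\to\infty$, the score weight is $\theta$ throughout the run. By Lemma 8 and the change of measure, in each coordinate both $\max|N_\ell|$ and $\sum|v_\ell-\sigma_\ell^2|$ tend to zero in $\mathbb P$-probability. Lemma 7 therefore applies with $g(\cdot,z)$. Also $A_{L-1}-U_{L-1}\to0$ in probability, by Lemma 5. Letting $T\to\infty$ proves (i).

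**Part (ii).** Fix an inflated coordinate. By Lemma 9 and the change of measure, it suffices to show that this coordinate visits the trap with probability close to one when $T$ is large. Take $T$ to be an integer, and split the run into $T$ runs of length one.

Suppose one of these runs starts with $|U|\le\Gamma$. Under $\mathbb P^0$, until it visits the trap, the coordinate is a Gaussian random walk up to an error $L^{-6}$. With probability tending to one, no step is large enough to jump across the trap. So it visits the trap with probability bounded below in terms of $\Gamma$ alone.

This remains true if we also require $\max|U|\le\Gamma'$, for a large $\Gamma'$, and $\Xi\le5d$ on that run. By (11), the true chain visits the trap during the run with conditional probability at least some $c_\Gamma>0$, independent of $T$.

By Lemma 6 and Markov's inequality, at least half of the runs start with $|U|\le\Gamma$, except with probability $C/\Gamma^2$. The probability of no visit therefore has limit superior at most
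$$C/\Gamma^2+(1-c_\Gamma)^{\lfloor T/2\rfloor}.$$
Let $T\to\infty$ and then $\Gamma\to\infty$. Since $A_{L-1}-U_{L-1}\to0$ in probability, (ii) follows. ∎
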